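\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Hg}{\mathrm{Hg}}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\hal}{\hat{\alpha}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\Large Minimax predictive densities for sampling without replacement:\\[3pt]
a transition at sampling fraction one half}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{10pt}

Dirichlet prior, finite population, hypergeometric distribution, Kullback--Leibler divergence, rule of succession

\begin{center}
{\bf Summary}
\end{center}

A sample of size $N$ is drawn without replacement from an urn of $L$ balls in $k$ colors, and the color of the next ball is predicted under Kullback--Leibler risk. The minimax risk over all compositions of the urn is studied. If $L=2N+1$, Laplace's rule of succession is exactly minimax. If $k$ is fixed and $N/L\to\rho\in(0,1/2)$, the minimax risk is obtained up to $o(N^{-2})$. It is governed by a Dirichlet parameter that falls from Komaki's value $1+1/\sqrt6$ to $1$ as $\rho$ rises from $0$ to $1/2$. For $\rho\in(1/2,1)$ this parameter is not real, and the leading term of the minimax risk is strictly larger than the usual $(k-1)/\{2N(1-\rho)\}$. The excess in the leading constant has an essential singularity at $\rho=1/2$, whose exponent and prefactor are determined.

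\section{Introduction}

An urn contains $L$ balls of $k\ge2$ colors. Its composition is an unknown point of
\[
\Delta_L:=\{m\in\mathbb Z_+^k \mid m_1+\dots+m_k=L\},\qquad \mathbb Z_+:=\{0,1,2,\dots\}.
\]
We draw $N<L$ balls without replacement and record the color counts $x=(x_1,\dots,x_k)$. There remain $M:=L-N$ balls, and the next one has color $y=i$ with probability $p(i\mid x,m)=(m_i-x_i)/M$. The risk of a predictive density $q(y;x)$ and the minimax risk are
\[
R(m,q):=\E_m\sum_{y=1}^k p(y\mid x,m)\log\frac{p(y\mid x,m)}{q(y;x)},\qquad
R^*_{N,L}:=\inf_q\max_{m\in\Delta_L}R(m,q).
\]

Let $\pi_\alpha$ be the prior obtained by drawing $\theta$ from the symmetric Dirichlet distribution with parameter $\alpha>0$ and filling the urn with $L$ independent draws from $\theta$. The Bayes risk for $\pi_\alpha$ is uniquely minimized by the Bayesian predictive density (Aitchison, 1975), which is
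\[
p_\alpha(i\mid x)=\frac{x_i+\alpha}{N+k\alpha}.
\]
The case $\alpha=1$ is Laplace's rule of succession. That the rule does not involve $L$ is a classical observation; see Zabell (1989).

For sampling with replacement, Komaki (2012) proved that $p_\alpha$ with $\alpha=1+1/\sqrt6$ is minimax up to $o(N^{-2})$ on the sets $\{\theta\mid \min_i\theta_i\ge\eps_N\}$, for suitable $\eps_N\to0$. This constant is the larger root of $6\alpha^2-12\alpha+5$, which multiplies $\sum_i1/\theta_i$ in his expansion of the risk. The rules $p_\alpha$ do not depend on the size of the urn, and we ask whether the best value of $\alpha$ does.

It does. Fix $k$, let $N\to\infty$ with $N/L\to\rho\in(0,1)$, and put
\[
t:=\frac{\rho}{1-\rho},\qquad r_0:=\frac{1+t}{2}=\frac1{2(1-\rho)}.
\]
Komaki's polynomial becomes $6\alpha^2-12\alpha+5+t^2$. Its roots are real only when $\rho\le1/2$, and we show that the minimax problem changes its nature at this point. For $\rho<1/2$ the larger root is
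\[
\hal:=1+\sqrt{(1-t^2)/6},
\]
and
\begin{equation}\label{main1}
R^*_{N,L}=\frac{k-1}{2}\biggl\{\frac1N+\frac1M-\frac{k\hal^2+(\hal-1)^2}{N^2}\biggr\}+o(N^{-2}).
\end{equation}
No composition is excluded here. For $L=2N+1$, Laplace's rule is exactly minimax. For every $\rho\in(0,1)$ the limit $r(\rho):=\lim NR^*_{N,L}/(k-1)$ exists and does not depend on $k$. It equals $r_0$ if $\rho\le1/2$ and exceeds $r_0$ if $\rho>1/2$. Moreover,
\begin{equation}\label{main2}
r(\rho)-\frac{1}{2(1-\rho)}\sim 2A^{12}e^{-3-2\gamma}\exp\biggl\{-\pi(1-\rho)\sqrt{\frac{6}{2\rho-1}}\biggr\}
\quad\text{as }\rho\downarrow\frac12,
\end{equation}
where $\gamma$ is Euler's constant and $A$ is the Glaisher--Kinkelin constant. The prefactor is approximately $0.621$.

Minimax estimation for hypergeometric models under quadratic loss goes back to Hodges and Lehmann (1950) and Trybu{\l}a (1958). We know of no earlier solution of the Kullback--Leibler problem. For sampling with replacement, Krichevskiy (1998) showed that no $p_\alpha$ is first-order minimax on the whole simplex; see Bondaschi and Gastpar (2026) for batches of future observations. Braess and Sauer (2004) attained the first-order value $(k-1)/(2N)$ by treating the counts $0$ and $1$ separately, and we borrow this device. Our exact result for $L=2N+1$ is elementary and closely related to the leave-one-out analysis of Laplace's rule by Forster and Warmuth (2002), Braess et al.\ (2002), and Fogel and Feder (2025). The link between second-order minimaxity and eigenvalue problems, used for \eqref{main2}, is due to Levit (1980) and Bickel (1981); see Johnstone and MacGibbon (1992) for Poisson models.

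Section 2 gives an expansion of the risk that is uniform on $\Delta_L$. Section 3 treats urns of which at most half is observed. Section 4 establishes the limit $r(\rho)$ and proves \eqref{main2}. Section 5 contains some remarks. The lemmas are proved in the appendix.

\section{Asymptotic expansion of the risk function}

Throughout, $k$ is fixed and $N/L\to\rho\in(0,1)$ unless stated otherwise. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\psi$ for the digamma function and $(x)_l:=x(x+1)\cdots(x+l-1)$. Let $\Hg(L,j,n)$ be the law of the number of marked balls among $n$ drawn from $L$ balls, of which $j$ are marked.

For $\delta:\mathbb Z_+\to(0,\infty)$, define $q_\delta(i;x):=\delta(x_i)/\sum_l\delta(x_l)$. Under $\E_j$, let
\begin{gather*}
X\sim\Hg(L,j,N),\qquad X'\sim\Hg(L-1,j-1,N),\\
Y':=j-1-X'\sim\Hg(L-1,j-1,M-1).
\end{gather*}
Terms involving $X'$ or $Y'$ always carry a factor $j$ and are zero when $j=0$. The next ball has color $i$ with probability $m_i/L$, and given this, the sample comes from the other $L-1$ balls. Hence
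\begin{equation}\label{risk}
R(m,q_\delta)=\E_m\log\frac{\sum_l\delta(x_l)}{M}+\sum_{i=1}^k\frac{m_i}{L}\,\E_{m_i}\{\log(Y'+1)-\log\delta(X')\}.
\end{equation}
Bounding the first logarithm by its tangent at $\sum_l\delta(x_l)=N+k\alpha$, we get
\begin{equation}\label{sep}
R(m,q_\delta)\le B_N(\alpha)+\sum_{i=1}^kG_N(m_i;\delta,\alpha)
\end{equation}
for every $\alpha>0$, where
\begin{align*}
B_N(\alpha):={}&\log\frac{N+k\alpha}{M}+\psi(M)-\psi(N+1)+k\Bigl(\frac1{2M}-\frac{\alpha-1/2}{N+1}\Bigr),\\
G_N(j;\delta,\alpha):={}&\frac jL\bigl[\E_j\{\log(Y'+1)-\log\delta(X')\}-\psi(M)+\psi(N+1)\bigr]\\
&-\frac1{2M}+\frac{\alpha-1/2}{N+1}+\frac{\E_j\{\delta(X)-X-\alpha\}}{N+k\alpha}.
\end{align*}
If $\delta(x)=x+\alpha$, then $q_\delta=p_\alpha$ and \eqref{sep} is an equality. In this case we write $G_N^0(j;\alpha)$ for $G_N(j;\delta,\alpha)$. Put
\[
s_N:=\frac16\biggl\{1-\frac{(N+1)(N+2)}{M(M+1)}\biggr\},\qquad\text{so that } s_N\to\frac{1-t^2}{6}.
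\]

\begin{theorem}\label{T1}
Suppose that $N/L\to\rho\in(0,1)$. Uniformly for $0\le j\le L$ and for $\alpha$ in compact subsets of $(0,\infty)$,
\begin{align*}
B_N(\alpha)&=\frac{k-1}2\Bigl(\frac1N+\frac1M\Bigr)+\frac1{N^2}\Bigl(-\frac{k^2\alpha^2}2+k\alpha-\frac k2+\frac{1-t^2}{12}\Bigr)+o(N^{-2}),\\
G_N^0(j;\alpha)&=\frac{(L+1)\{(\alpha-1)^2-s_N\}}{2(N+1)(N+2)(j+1)}+\frac{W_N(\alpha)}{N(j+1)(j+2)}+O\Bigl(\frac1{N(j+1)^3}\Bigr),
\end{align*}
where $W_N(\alpha)$ does not depend on $j$ and
\[
W_N(\alpha)\to\frac1{\rho^2}\biggl\{\frac{t^3-1}{12}+\frac{(\alpha-1)^2}2-\frac{(\alpha-1)^3}3\biggr\}.
\]
\end{theorem}

The proof rests on the following lemma.

\begin{lemma}\label{L1}
Fix $\eta>0$ and an integer $l\ge1$. Let $\xi\sim\Hg(L-1,j-1,n)$, where $1\le j\le L$ and $\eta L\le n<L$. Then, uniformly, $\PP(\xi\le l)=O(e^{-cj})$,
\begin{gather*}
\E\frac1{(\xi+1)_l}=\frac{(L)_l}{(n+1)_l\,(j)_l}\{1+O(e^{-cj})\},\\
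\E\psi(\xi+1)=\psi(n+1)+\psi(j)-\psi(L)+O(e^{-cj}).
\end{gather*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
The expansion $\psi(z)=\log z-1/(2z)-1/(12z^2)+O(z^{-4})$ gives the formula for $B_N$. It also gives, uniformly for $x\in\mathbb Z_+$,
\[
\log(x+\alpha)=\psi(x+1)+\sum_{l=1}^3\frac{c_l(\alpha)}{(x+1)_l}+O\Bigl(\frac1{(x+1)_4}\Bigr),
\]
where
\[
c_1(\alpha)=\alpha-\frac12,\qquad c_2(\alpha)=\frac1{12}-\frac{(\alpha-1)^2}2,\qquad c_3(\alpha)=c_2(\alpha)+\frac{(\alpha-1)^3}3.
\]
For $j\ge1$, apply Lemma \ref{L1} to $\log(X'+\alpha)$ with $n=N$, and to $\log(Y'+1)$ with $n=M-1$. The digamma terms and the terms with $l=1$ cancel in $G_N^0$, leaving
\[
G_N^0(j;\alpha)=\sum_{l=2}^3\frac{(L+1)_{l-1}}{(j+1)_{l-1}}\biggl\{\frac{c_l(1)}{(M)_l}-\frac{c_l(\alpha)}{(N+1)_l}\biggr\}+O\Bigl(\frac1{N(j+1)^3}\Bigr).
\]
This is the stated formula. For $j=0$ every term is $O(1/N)$.
\end{proof}

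Colors with a bounded number of balls need separate treatment. Put $\ell(u,v):=u\log(u/v)-u+v\ge0$, and define
\begin{align}
F(j,\delta):={}&\E\,\ell\bigl(t(j-X),\delta(X)\bigr)\notag\\
={}&\E\{\delta(X)-X\}+\rho j\,\E\bigl[\log\{t(Y'+1)\}-\log\delta(X')\bigr].\label{F}
\end{align}
Here, and whenever $F$ is discussed, $X\sim\Bi(j,\rho)$, $X'\sim\Bi(j-1,\rho)$ and $Y'=j-1-X'$. The second form follows from
\begin{equation}\label{sb}
\E\{t(j-X)f(X)\}=\rho j\,\E f(X')=\E\{Xf(X-1)\}.
\end{equation}
For fixed $j$, the hypergeometric laws above converge to these binomial laws. Thus, for fixed $j$ and $\delta$ and every bounded positive sequence $\alpha_N$,
\begin{equation}\label{layer}
NG_N(j;\delta,\alpha_N)\to F(j,\delta)-r_0 .
\end{equation}
Both sides depend on $\delta$ only through $\delta(0),\dots,\delta(j)$.

\section{Minimax predictive densities up to one half}

We begin with the urn in which the unobserved balls, other than the one to be predicted, are exactly as many as the observed ones.

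\begin{theorem}\label{T2}
Let $k\ge2$, $N\ge0$ and $L=2N+1$. Then Laplace's rule $p_1$ is the unique minimax predictive density, and
\[
R(m,p_1)=R^*_{N,L}=\log\frac{N+k}{N+1}\qquad\text{for every }m\in\Delta_L .
\]
\end{theorem}

\begin{proof}
Since $M-1=N$, the variables $X'$ and $Y'$ have the same law. For $\delta(x)=x+1$, the sum over $i$ in \eqref{risk} therefore vanishes. So $p_1$ has constant risk, and it is the unique Bayes rule for $\pi_1$.
\end{proof}

When $M\ge N+1$, put $\hal_N:=1+\sqrt{s_N}$. This value removes the first term of $G_N^0$. It equals $1$ when $L=2N+1$, and it tends to $\hal$ when $N/L\to\rho<1/2$.

\begin{theorem}\label{T3}
Suppose that $k$ is fixed and $N/L\to\rho\in(0,1/2)$.

(1) The expansion \eqref{main1} holds. Up to $o(N^{-2})$, the prior $\pi_{\hal_N}$ is least favorable, and the rule $q_{\delta_N}$ defined by \eqref{rule} below is minimax on $\Delta_L$.

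(2) There is a constant $m_0$ such that the maximum of $R(m,p_{\hal_N})$ over $\{m\mid\min_im_i\ge m_0\}$ is $R^*_{N,L}+o(N^{-2})$. For every fixed $\alpha\ne\hal$ and every $m_0$, the corresponding maximum for $p_\alpha$ is at least $R^*_{N,L}+cN^{-2}$ for large $N$.
\end{theorem}

Some modification of $p_{\hal_N}$ is needed in (1). Its risk at an urn of one color is asymptotic to $(k-1)\hal/N$, and $\hal>1>r_0$. Lemma \ref{L3} below provides a rule that controls rare colors. Its proof uses Lemma \ref{L2}, which is needed again in Section 4. Define
\[
\kappa(u):=\frac1u+\frac1{\log(1-u)}\quad(0<u<1),\qquad \kappa(u):=\frac1u\quad(u\ge1).
\]

\begin{lemma}\label{L2}
The function $\kappa$ is increasing on $(0,1]$, is analytic at $0$ with $\kappa(u)=1/2+u/12+O(u^2)$, and satisfies $\int_0^1\kappa=\gamma$. Let $t>0$, and let $\xi,\zeta$ be bounded $\mathbb Z_+$-valued random variables with $\E(1-u)^{\xi}=\E(1-tu)^{\zeta}=:\Phi(u)$ for all real $u$. Then
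\[
\E\log\{t(\zeta+1)\}-\E\psi(\xi+1)=\int_0^\infty\Bigl\{t\kappa(tu)-\frac{1(u>1)}u\Bigr\}\Phi(u)\,\dd u .
\]
The expression in braces vanishes for $u>\max(1,1/t)$.
\end{lemma}

\begin{lemma}\label{L3}
Put $\delta_0(0):=0.499$, $\delta_0(1):=1.785$, and $\delta_0(x):=x+0.62$ for $x\ge2$. For $0<t<1$, put $\delta_*(x):=t(x+1)+(1-t)\delta_0(x)$. Then $F(j,\delta_*)<r_0$ for every $j\in\mathbb Z_+$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $\nu:=\hal-1$ and $\nu_N:=\hal_N-1$. Since $(1-t^2)/12=\nu^2/2$, Theorem \ref{T1} shows that $B_N(\hal_N)$ equals the right side of \eqref{main1}. It also gives
\begin{equation}\label{G0}
G_N^0(j;\hal_N)=O\{N^{-1}(j+1)^{-2}\}.
\end{equation}

\emph{Lower bound.} As in Komaki (2012), we bound the minimax risk below by a Bayes risk. Under $\pi_{\hal_N}$, each $m_i$ is $\Bi(L,\theta_i)$ given $\theta$. For $1<s<\hal$ we have
\[
\E\Bigl\{\frac1{(m_i+1)_2}\Bigm|\theta\Bigr\}\le\min\{1,(L\theta_i)^{-2}\}\le(L\theta_i)^{-s},
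\]
and $\E\theta_i^{-s}$ is bounded for large $N$. By \eqref{G0}, the Bayes risk of $p_{\hal_N}$ is $B_N(\hal_N)+O(N^{-1-s})$. Hence $R^*_{N,L}\ge B_N(\hal_N)+o(N^{-2})$.

\emph{Upper bound.} For $x\ge2$ we have $\delta_*(x)=x+b$, where $b:=1-0.38(1-t)$. Since $\nu\ge(1-t)/\sqrt6>1-b$, the number $g:=\hal-b$ lies in $(0,2\nu)$. Fix $\sigma\in(0,\nu-g/2)$, and put $g_N:=\hal_N-b$. For an integer $J\ge2$ to be chosen, define
\begin{equation}\label{rule}
\omega(x):=\min\{1,(J/x)^\sigma\},\qquad \delta_N(x):=\delta_*(x)+g_N\{1-\omega(x)\},
\end{equation}
with $\omega(0):=1$. Write $G_N(j):=G_N(j;\delta_N,\hal_N)$. By \eqref{sep}, it suffices to show that $\max_jG_N(j)\le o(N^{-2})$.

For $x\le J$ we have $\delta_N(x)=\delta_*(x)$. Thus \eqref{layer} and Lemma \ref{L3} give $G_N(j)<0$ for all $j\le J$ once $N$ is large.

Let $j>J$. The constants $c$ and $C$ below do not depend on $J$. Put $d(x):=\delta_N(x)-x-\hal_N$, so that $d(x)=-g_N\omega(x)$ for $x\ge2$, and put $e(x):=\log\{1+d(x)/(x+\hal_N)\}$. Then
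\[
G_N(j)-G_N^0(j;\hal_N)=\frac{\E_jd(X)}{N+k\hal_N}-\frac jL\E_je(X').
\]
Let $Z\sim\Hg(L,j,N+1)$ count the marked balls among the first $N+1$ draws. Given $Z$, the last of these draws is marked with probability $Z/(N+1)$. Hence
\[
\frac jL\E_je(X')=\frac{\E\{Ze(Z-1)\}}{N+1},\qquad
\E_jd(X)=\E d(Z)-\frac{\E[Z\{d(Z)-d(Z-1)\}]}{N+1}.
\]
We have $|d(z)|+z|d(z)-d(z-1)|\le C\omega(z)$. Since $z\omega(z)$ is increasing, $\omega(z)\le2j\omega(j)/(z+1)$ for $z\le j$, and Lemma \ref{L1} gives $\E\omega(Z)\le C\omega(j)$. Together with \eqref{G0}, these facts yield
\begin{equation}\label{Gh}
(N+1)G_N(j)\le\E h(Z)+\frac{C\omega(j)}N+\frac C{j^2},\qquad h(z):=d(z)-ze(z-1).
\end{equation}

For $z\ge3$ we have $d(z)-d(z-1)\le\sigma g_N\omega(z-1)/(z-1)$. Taylor's formula gives
\begin{align*}
h(z)&=d(z)-d(z-1)+\frac{d(z-1)}z\Bigl\{\nu_N+\frac{d(z-1)}2\Bigr\}+O(z^{-2})\\
&\le-g_N\Bigl(\nu_N-\frac{g_N}2-\sigma\Bigr)\frac{\omega(z-1)}z+O(z^{-2}).
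\end{align*}
Thus $h(z)\le-c\,\omega(z)/(z+1)+C/(z+1)^2$ for all $z\ge0$ and large $N$. Using $Z\le j$ and Lemma \ref{L1} in \eqref{Gh}, we obtain
\[
(N+1)G_N(j)\le-\frac{c\,\omega(j)}j+\frac C{j^2}+\frac{C\omega(j)}N .
\]
Since $\omega(j)/j\ge J/j^2$, the choice $J\ge2C/c$ makes the right side at most $\omega(j)\{C/N-c/(2j)\}$. This is nonpositive for $j\le cN/(2C)$, and is at most $O(N^{-1-\sigma})$ for larger $j$. This proves (1).

For (2), note that $W_N(\hal_N)\to\rho^{-2}\{(t^3-t^2)/12-\nu^3/3\}<0$. By Theorem \ref{T1}, there is an $m_0$ such that $G_N^0(j;\hal_N)\le0$ for all $j\ge m_0$ and large $N$. So $R(m,p_{\hal_N})\le B_N(\hal_N)$ if $\min_im_i\ge m_0$. By \eqref{G0}, equality holds up to $O(N^{-3})$ for nearly uniform urns.

Finally, if $m/L\to\theta$ with all $\theta_i>0$, then
\[
N^2\{R(m,p_\alpha)-R^*_{N,L}\}\to\frac{(\alpha-1)^2-\nu^2}2\sum_{i=1}^k\frac1{\theta_i}-\frac{k^2(\alpha^2-\hal^2)}2+k(\alpha-\hal).
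\]
For $\alpha>\hal$, this limit is positive when $\theta_1$ is small. For $\alpha<\hal$, it equals $k(k-1)(\hal-\alpha)>0$ at the uniform $\theta$.
\end{proof}

\section{The minimax risk beyond one half}

We first reduce the leading term, for every $\rho$, to a problem about one rare color. Define
\[
r_1:=\inf_\delta\sup_{j\in\mathbb Z_+}F(j,\delta).
\]

\begin{theorem}\label{T4}
Suppose that $k$ is fixed and $N/L\to\rho\in(0,1)$. Then $NR^*_{N,L}\to(k-1)r(\rho)$, where $r(\rho)=\max(r_0,r_1)$.
\end{theorem}

\begin{lemma}\label{L4}
(1) If $\sup_jF(j,\delta)<\infty$, then $\delta(x)+|\log\delta(x)|\le C(x+1)$ for all $x$.

(2) The number $r_1$ is finite, and $r^{(J)}:=\inf_\delta\max_{j\le J}F(j,\delta)\to r_1$ as $J\to\infty$.

(3) For every $\eps>0$ there is a $\delta$ such that $\delta(x)=x+1$ for all large $x$ and $\sup_jF(j,\delta)\le\max(r_0,r_1)+\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T4}]
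Take $\delta$ from Lemma \ref{L4}(3). Theorem \ref{T1} and the tail bound in Lemma \ref{L1} give $|NG_N(j;\delta,1)|\le C/(j+1)$. With \eqref{layer}, this implies
\[
\limsup_N\max_jNG_N(j;\delta,1)\le\max(r_0,r_1)-r_0+\eps .
\]
In \eqref{sep} we have $NB_N(1)\to(k-1)r_0$. One of the $m_i$ is at least $L/k$ and contributes $O(N^{-2})$. Hence $\limsup NR^*_{N,L}\le(k-1)\{\max(r_0,r_1)+\eps\}$.

Under $\pi_1$ we have $\E(m_i+1)^{-1}\to0$. So Theorem \ref{T1} and the Bayes risk of $p_1$ give $\liminf NR^*_{N,L}\ge(k-1)r_0$.

Now fix $J$. Since $F(j,\cdot)$ is convex, the minimax theorem for a finite parameter set gives a prior on $\{0,\dots,J\}$ whose Bayes risk for $F$ is $r^{(J)}$. Draw $m_1,\dots,m_{k-1}$ independently from this prior, and let color $k$ fill the urn. With $u_i:=N(m_i-x_i)/M$,
\[
NR(m,q)=\E_m\sum_{i=1}^k\ell\bigl(u_i,Nq(i;x)\bigr)\ge\sum_{i=1}^{k-1}\E_m\ell\bigl(u_i,Nq(i;x)\bigr).
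\]
The prior average of the $i$th term is at least $\E(u_i\log u_i)-\E(\bar u_i\log\bar u_i)$, where $\bar u_i:=\E(u_i\mid x)$. This is a continuous function of $N/M$ and of the law of $(m_l,x_l)_{l<k}$, which is supported on a fixed finite set. In the limit these pairs are independent, and $x_l\sim\Bi(m_l,\rho)$ given $m_l$. So the bound tends to $r^{(J)}$. Lemma \ref{L4}(2) now gives $\liminf NR^*_{N,L}\ge(k-1)r_1$.
\end{proof}

The next theorem locates the transition and describes it.

\begin{theorem}\label{T5}
For $\rho\in(0,1)$, we have $r(\rho)=1/\{2(1-\rho)\}$ if and only if $\rho\le1/2$. As $\rho\downarrow1/2$, the relation \eqref{main2} holds.
\end{theorem}

For $t>1$, put $\mu:=\sqrt{(t^2-1)/6}$, so that the exponential in \eqref{main2} is $e^{-\pi/\mu}$. Write $\delta(x)=x+1+D(x)$ and $P_z(\lambda):=e^{-\lambda}\lambda^z/z!$. We use two more lemmas.

\begin{lemma}\label{L5}
For $t>1$ there is a function $V$ on $\mathbb Z_+$ such that, for all $\delta$ and $j$,
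\begin{equation}\label{FV}
F(j,\delta)-r_0=\E\Bigl[D(X)-X\log\Bigl\{1+\frac{D(X-1)}X\Bigr\}+V(X)\Bigr],
\end{equation}
where the middle term is zero for $X=0$. Put $v(\lambda):=\sum_zP_z(\lambda)V(z)$. Uniformly for $t$ in bounded subsets of $(1,\infty)$, $z\ge0$, $n\ge1$ and $\lambda\ge1$,
\begin{align*}
\frac{2V(z)}{\mu^2}&=\frac1{z+1}+O\Bigl(\frac1{(z+1)^2}\Bigr),&
\frac2{\mu^2}\sum_{z=0}^nV(z)&=\log n+\Theta_t+O(n^{-1}),\\
\frac{2v(\lambda)}{\mu^2}&=\frac1\lambda+O(\lambda^{-2}),&
\frac2{\mu^2}\int_0^\lambda v&=\log\lambda+\Theta_t+O(\lambda^{-1}).
\end{align*}
The constant $\Theta_t$ tends to $\Theta:=12\log A-3$ as $t\downarrow1$.
\end{lemma}

\begin{lemma}\label{L6}
Let $t>1$, and let $f$ be locally Lipschitz on $[0,\infty)$ with $0<\int_0^\infty(f^2+\lambda f'^2)\,\dd\lambda<\infty$. Then
\[
(r_1-r_0)\int_0^\infty f^2\,\dd\lambda\ge\int_0^\infty(vf^2-2\lambda f'^2)\,\dd\lambda .
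\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T5}]
For $t<1$, Lemma \ref{L3} gives $r_1\le r_0$. For $t=1$, the variables $X'$ and $Y'$ in \eqref{F} have the same law, so $\delta(x)=x+1$ has $F(j,\delta)=1=r_0$ for all $j$.

For $t>1$, take $f=1$ on $[0,1]$, $f(\lambda)=1-(\log\lambda)/S$ on $[1,e^S]$, and $f=0$ afterwards. The right side in Lemma \ref{L6} is $\mu^2S/6-2/S+O(1)$, which is positive for large $S$. Hence $r_1>r_0$.

To prove \eqref{main2}, fix a real number $\tau$ and put
\[
\eps:=2e^{\tau-2\gamma}e^{-\pi/\mu}.
\]
It suffices to show that, for small $\mu$, we have $r_1-r_0>\eps$ if $\tau<\Theta$, and $r_1-r_0\le\eps$ if $\tau>\Theta$. Below, $o(1)$ refers to $\mu\to0$ with $\Lambda$ and $\eta$ fixed, and the constants in $O(1/\Lambda)$ do not depend on $\mu$.

\emph{Lower bound, $\tau<\Theta$.} Let $K_{\mathrm i\mu}$ be the modified Bessel function, and put
\[
g(\lambda):=\frac{\sinh\pi\mu}{\pi}\,|\Gamma(1+\mathrm i\mu)|\,K_{\mathrm i\mu}(\sqrt{2\eps\lambda}).
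\]
This function is real, decays exponentially in $\sqrt\lambda$, and solves $2(\lambda g')'+\mu^2g/(2\lambda)=\eps g$. We use the standard facts
\[
K_{\mathrm i\mu}(z)=-\frac{\pi}{\sinh\pi\mu}\,\mathrm{Im}\sum_{l\ge0}\frac{(z/2)^{2l+\mathrm i\mu}}{l!\,\Gamma(l+1+\mathrm i\mu)},\qquad |K_{\mathrm i\mu}(z)|\le K_0(z),
\]
and $\arg\Gamma(1+\mathrm i\mu)=-\gamma\mu+O(\mu^3)$. Applied for $z\le1$ and $z\ge1$ respectively, the first two show that $|g|\le C$ uniformly for $\mu\le1$. The term $l=0$ of $g$ is
\[
\cos\Bigl\{\frac\mu2(\log\lambda+\tau)+O(\mu^3)\Bigr\},
\]
where the $O(\mu^3)$ term does not depend on $\lambda$. At a fixed point $\Lambda\ge1$, the remaining terms contribute $O(\eps)$ to $g$ and $g'$. Hence
\[
g(\Lambda)=1+o(1),\qquad 2\Lambda g'(\Lambda)=-\frac{\mu^2}2\{\log\Lambda+\tau+o(1)\}.
\]
Take $f(\lambda):=g(\max(\lambda,\Lambda))$. Integration by parts and Lemma \ref{L5} give
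\begin{align*}
\int_0^\infty\{(v-\eps)f^2-2\lambda f'^2\}
&=g(\Lambda)^2\int_0^\Lambda(v-\eps)+2\Lambda g(\Lambda)g'(\Lambda)+\int_\Lambda^\infty\Bigl(v-\frac{\mu^2}{2\lambda}\Bigr)g^2\\
&=\frac{\mu^2}2\{\Theta-\tau+O(1/\Lambda)+o(1)\}.
\end{align*}
This is positive if $\Lambda$ is large and then $\mu$ is small. By Lemma \ref{L6}, $r_1-r_0>\eps$.

\emph{Upper bound, $\tau>\Theta$.} We construct $D$, with $D(z)>-z-1$, for which the expression inside the expectation in \eqref{FV} is at most $\eps$ at every point. Fix $\eta>0$ so small that
\[
T:=\log(2/\eta)-2\gamma+\tau-\Theta>5,
\]
and put $z_1:=\lfloor\eta/\eps\rfloor$. Define $D(0):=-V(0)$ and
\[
D(z):=\begin{cases}
z\log\{1+D(z-1)/z\}-V(z),&1\le z\le z_1,\\
\min\bigl[0,\ \eps+z\log\{1+D(z-1)/z\}-V(z)\bigr],&z>z_1.
\end{cases}
\]
The required inequality then holds by construction. It remains to show that $D(z)>-z-1$ for all $z$, so that the recursion never breaks down.

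For $1\le z\le z_1$, as long as $|D(z-1)|\le1/2$, Lemma \ref{L5} gives
\[
D(z)-D(z-1)=-\frac{D(z-1)^2+\mu^2}{2z}\{1+O(1/z)\}.
\]
In particular, on the segment between $D(z-1)$ and $D(z)$, the quantity $D^2+\mu^2$ changes by a factor $1+O(1/z)$. Put $\vartheta(z):=\arctan\{-D(z)/\mu\}$. By the mean value theorem,
\[
\vartheta(z)-\vartheta(z-1)=\frac\mu{2z}+O(\mu z^{-2})
\]
for $z>\Lambda$, where $\Lambda$ is a large fixed integer. For $z\le\Lambda$ the recursion gives $D(z)=-\sum_{i\le z}V(i)+O(\mu^4)$. Consequently,
\begin{equation}\label{phase}
\vartheta(z)=\frac\mu2\{\log z+\Theta+O(1/\Lambda)+o(1)\}
\end{equation}
for $\Lambda\le z\le z_1$, provided that $|D|\le1/2$ at all earlier steps. Since
\[
\log z_1+\Theta=\pi/\mu-T+o(1),
\]
formula \eqref{phase} implies $0\le-D(z)\le2/\{T+O(1/\Lambda)+o(1)\}<1/2$. By induction, \eqref{phase} holds up to $z_1$. Letting $\mu\to0$ and then $\Lambda\to\infty$, we obtain $D(z_1)\to-2/T$.

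For $z>z_1$ we have $V(z)=O(\mu^2\eps/\eta)=o(\eps)$. While $D$ stays bounded and has not reached $0$,
\[
D(z)-D(z-1)=\eps\Bigl\{1-\frac{D(z-1)^2}{2y}+o(1)\Bigr\},\qquad y:=\eps z .
\]
This is Euler's scheme, with step $\eps$ and a vanishing perturbation, for
\[
u'(y)=1-\frac{u(y)^2}{2y},\qquad u(\eta)=-\frac2T.
\]
The solution is $u=2y\varphi'/\varphi$, where $\varphi(y)=K_0(\sqrt{2y})+\beta I_0(\sqrt{2y})$ and $\beta$ is fixed by the initial value. As $y\to0$,
\[
K_0(\sqrt{2y})=\tfrac12\{\log(2/y)-2\gamma\}+O(y|\log y|),\qquad
2y\frac{\dd}{\dd y}K_0(\sqrt{2y})=-1+O(y|\log y|),
\]
while $I_0(\sqrt{2y})=1+O(y)$ has bounded derivative. Hence $\beta=(\tau-\Theta)/2+O(\eta\log^2\eta)$, and we may take $\eta$ so small that $\beta>0$.

Then $\varphi>0$ on $[\eta,\infty)$, and $\varphi'(y_2)>0$ for some $y_2>\eta$. So $u$ is bounded on $[\eta,y_2]$ and $u(y_2)>0$. By the convergence of Euler's scheme on this interval, for small $\mu$ the sequence $D$ remains bounded and reaches $0$ by the time $z=y_2/\eps$. It stays there, because $V(z)\le\eps$. Since $z_1\to\infty$, we have $D(z)>-z-1$ for all $z$. Hence $r_1-r_0\le\eps$.
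\end{proof}

\section{Discussion}

The value $1+1/\sqrt6$ and Laplace's value $1$ are the two ends of one family, indexed by the sampling fraction. As $\rho\to0$, the coefficient of $N^{-2}$ in \eqref{main1} tends to $-(k-1)\{1+(7+2\sqrt6)k\}/12$, the constant of Komaki (2012). At the other end, \eqref{main1} agrees with the expansion of the exact value in Theorem \ref{T2}.

The excess for $\rho>1/2$ is caused by rare colors. By Theorem \ref{T1}, $NR(m,p_\alpha)\to(k-1)r_0$ whenever $\min_im_i\to\infty$, for every $\rho\in(0,1)$ and $\alpha>0$. The quadratic form in Lemma \ref{L6} is that of a Schr\"odinger operator whose potential, in the variable $\sqrt\lambda$, has an inverse-square tail. This potential creates bound states once the two roots $1\pm\sqrt{(1-t^2)/6}$ have merged and left the real line. The mechanism and the resulting exponential scale are familiar in physics; see Case (1950) and Kaplan et al.\ (2009).

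All asymptotic statements here are for fixed $k$ and $0<\rho<1$. In \eqref{main2}, the limit $N\to\infty$ is taken before $\rho\downarrow1/2$. We have not determined the second-order term for general sequences with $N/L\to1/2$, nor a closed form of $r(\rho)$ for $\rho>1/2$.

\appendix
\section{Proofs of lemmas}

\begin{proof}[Proof of Lemma \ref{L1}]
Since $\Hg(L,j,n)=\Hg(L,n,j)$, the tail bound follows from the inequality of Hoeffding (1963) for sampling without replacement: $\PP\{\xi\le(j-1)(n/(L-1)-s)\}\le e^{-2(j-1)s^2}$ for $s>0$.

The identity $\binom{j-1}{x}/(x+1)_l=\binom{j-1+l}{x+l}/(j)_l$ gives
\[
\E\frac1{(\xi+1)_l}=\frac{(L)_l}{(n+1)_l\,(j)_l}\,\PP(\xi^+\ge l),\qquad \xi^+\sim\Hg(L-1+l,\,j-1+l,\,n+l).
\]
The tail bound applies to $\xi^+$ as well.

Let $\xi_i$ be the number of marked balls among the first $i$ draws. The difference $\psi(\xi_i+1)-\psi(\xi_{i-1}+1)$ is $1/\xi_i$ if draw $i$ is marked, and is $0$ otherwise. By exchangeability, its mean is $\PP(\xi_i\ge1)/i$. Summing over $n<i\le L-1$ and using $\xi_{L-1}=j-1$, we get
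\[
\psi(j)-\E\psi(\xi+1)=\psi(L)-\psi(n+1)-\sum_{i=n+1}^{L-1}\frac{\PP(\xi_i=0)}i .
\]
The last sum is at most $\PP(\xi=0)/\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
On $(0,1)$, the inequality $\kappa'>0$ is equivalent to $-\log(1-u)<u/\sqrt{1-u}$, which compares the geometric and logarithmic means of $1$ and $1-u$. The expansion at $0$ is immediate. For $y\in\mathbb Z_+$ we have the classical integrals
\[
\log(y+1)=\int_0^1\frac{1-(1-u)^y}{-\log(1-u)}\,\dd u,\qquad
\psi(y+1)=-\gamma+\int_0^1\frac{1-(1-u)^y}{u}\,\dd u .
\]
Subtracting and letting $y\to\infty$ shows that $\int_0^1\kappa=\gamma$. Therefore
\[
\log(y+1)-\psi(y+1)=\int_0^1\kappa(u)(1-u)^y\,\dd u .
\]
Put $y=\zeta$, take expectations, and replace $u$ by $tu$. This gives
\begin{align*}
\E\log(\zeta+1)-\E\psi(\zeta+1)&=\int_0^{1/t}t\kappa(tu)\Phi(u)\,\dd u,\\
\E\psi(\zeta+1)-\E\psi(\xi+1)&=\int_1^{1/t}\frac{1-\Phi(u)}u\,\dd u=-\log t-\int_1^{1/t}\frac{\Phi(u)}u\,\dd u .
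\end{align*}
Add these equalities, and note that $t\kappa(tu)=1/u$ for $u\ge1/t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
Let $j\ge1$. Lemma \ref{L2} applies to $(X',Y')$ with $\Phi(u)=(1-\rho u)^{j-1}$. This function is nonnegative, nonincreasing and convex on $[0,1/\rho]$, and $1/\rho=1+1/t>2$. Put $S:=\int_1^{3/2}\Phi(u)u^{-1}\dd u$. For $u>3/2$ the integrand in Lemma \ref{L2} is nonpositive. Using that lemma for $(X',Y')$, and then for $(X',X')$ with $1$ in place of $t$, we get
\begin{align*}
\E\log\{t(Y'+1)\}-\E\psi(X'+1)&\le\int_0^{3/2}t\kappa(tu)\Phi(u)\,\dd u-S,\\
\E\log(X'+1)-\E\psi(X'+1)&=\int_0^{3/2}\kappa(u)\Phi(u)\,\dd u-S .
\end{align*}
Put $I(u):=\int_0^u\kappa$. The ratio $I(u)/u$ increases on $(0,1]$ because $\kappa$ does. On $[1,3/2]$ it equals $(\gamma+\log u)/u$, which increases because $\gamma+\log(3/2)<1$. Hence $I(tu)\le tI(u)$ for $u\le3/2$. Since $\Phi$ is nonnegative and nonincreasing, integration by parts shows that the first integral above is at most $t$ times the second.

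By convexity, $\Phi(u)\ge\PP(X'=0)-(u-1)\PP(X'=1)$ on $[1,3/2]$, which bounds $S$ from below. Altogether,
\[
\E\log\{t(Y'+1)\}\le t\,\E\log(X'+1)+(1-t)\,\E\phi(X'),
\]
where
\[
\phi(x):=\psi(x+1)-1(x=0)\log\tfrac32+1(x=1)\bigl(\tfrac12-\log\tfrac32\bigr).
\]
Also $\log\delta_*(x)\ge t\log(x+1)+(1-t)\log\delta_0(x)$. By \eqref{F} and \eqref{sb}, for all $j\ge0$,
\[
F(j,\delta_*)\le t+(1-t)\,\E H(X),
\]
where $H(0):=\delta_0(0)$ and $H(z):=\delta_0(z)-z+z\{\phi(z-1)-\log\delta_0(z-1)\}$ for $z\ge1$.

It remains to check that $H<1/2$. We have $H(0)=0.499$ and
\begin{align*}
H(1)&=0.785-\gamma-\log1.5-\log0.499=0.4974\ldots,\\
H(2)&=0.62+2(1.5-\gamma-\log1.5-\log1.785)=0.4958\ldots.
\end{align*}
For $z\ge3$ we have $H(z)=0.62-z\{\log(z-0.38)-\psi(z)\}$. The inequalities
\[
\psi(z)\le\log z-\frac1{2z}-\frac1{12z^2}+\frac1{120z^4},\qquad
\log(1-y)\ge-y-\frac{y^2}2-\frac{y^3}{3(1-y)},
\]
with $y=0.38/z$, give
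\[
H(z)\le\frac12-\frac1z\biggl\{\frac1{12}-\frac{0.38^2}2-\frac{0.38^3}{3(z-0.38)}-\frac1{120z^2}\biggr\}.
\]
The expression in braces increases with $z$ and exceeds $0.003$ at $z=3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
(1) Take $j=\lceil(x+1)/\rho\rceil$. The local limit theorem gives $\PP(X=x)\ge c/(x+1)$. Hence $\ell(u,\delta(x))\le C(x+1)$, where $u:=t(j-x)\in[t,C(x+1)]$. Now use $\ell(u,v)\ge v/2-u\log2$ and $\ell(u,v)\ge u\{\log(u/v)-1\}$.

(2) Put $\delta_+(x):=x+1$. Theorem \ref{T1} and \eqref{layer} give
\begin{equation}\label{lap}
F(j,\delta_+)=r_0+O\{1/(j+1)\}.
\end{equation}
Thus $r^{(J)}\le r_1<\infty$, and $r^{(J)}$ increases with $J$. Choose $\delta^{(J)}$ with $\max_{j\le J}F(j,\delta^{(J)})\le r^{(J)}+1/J$. The bound for $j=x+1$ keeps $\delta^{(J)}(x)$, $J>x$, in a compact subset of $(0,\infty)$. Along a subsequence, $\delta^{(J)}$ converges pointwise to some $\bar\delta$. Each $F(j,\cdot)$ is a continuous function of finitely many values, so $r_1\le\sup_jF(j,\bar\delta)\le\lim r^{(J)}$.

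(3) For $J\ge2$, let $\chi(x)$ be $1$ for $x\le J$, $2-\log x/\log J$ for $J\le x\le J^2$, and $0$ afterwards. Put $\delta:=\chi\bar\delta+(1-\chi)\delta_+$. For $j\le J$ we have $F(j,\delta)=F(j,\bar\delta)\le r_1$.

Let $j>J$. On the event $X\ge\rho j/2$ we have $|\chi(X)-\chi(j)|\le\eta_J:=\log(2/\rho)/\log J$. The complementary event has probability at most $e^{-cj}$, and by (1) the losses of $\bar\delta$ and $\delta_+$ never exceed $Cj^2$. Since $\ell$ is nonnegative and convex in its second argument,
\[
F(j,\delta)\le\{\chi(j)+\eta_J\}F(j,\bar\delta)+\{1-\chi(j)+\eta_J\}F(j,\delta_+)+Cj^2e^{-cj}.
\]
By \eqref{lap}, this is at most $\max(r_0,r_1)+\eps$ for all $j>J$ when $J$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
Put $Q(u):=t\kappa(tu)-\kappa(u)$, $V(0):=-(t-1)/2$, and
\[
V(z):=z\int_0^1Q(u)(1-u)^{z-1}\,\dd u-\frac{t-1}2\qquad(z\ge1).
\]
Lemma \ref{L2} gives $\E[\log\{t(Y'+1)\}-\log(X'+1)]=\int_0^1Q(u)\,\E(1-u)^{X'}\dd u$. Then \eqref{FV} follows from \eqref{F} and \eqref{sb}.

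Since $u\kappa(u)$ is nondecreasing, $Q\ge0$. Also $\int_0^1Q=\log t=O(\mu^2)$. On a fixed neighborhood of $0$, the power series of $\kappa$ gives
\[
Q(u)=\frac{t-1}2+\frac{\mu^2u}2+O(\mu^2u^2).
\]
Integrating against $z(1-u)^{z-1}$ yields the expansion of $V$, and Poisson averaging yields that of $v$. Define
\[
\Theta_t:=\gamma+\sum_{z\ge0}\Bigl\{\frac{2V(z)}{\mu^2}-\frac1{z+1}\Bigr\}.
\]
Then, for $n\ge0$,
\[
\frac2{\mu^2}\sum_{z<n}V(z)=\psi(n+1)+\Theta_t+O\Bigl(\frac1{n+1}\Bigr).
\]
This gives the formula for the partial sums. It also gives the formula for the integral, because $\int_0^\lambda v=\E\sum_{z<Z}V(z)$ for a Poisson variable $Z$ with mean $\lambda$, and $\E\psi(Z+1)=\log\lambda+O(1/\lambda)$.

To find the limit of $\Theta_t$, apply Lemma \ref{L2} with $\xi=z-1$ and $\zeta\sim\Bi(z-1,1/t)$. This gives
\[
V(z)=z\bigl[\E\log\{t(\zeta+1)\}-\log z\bigr]-\frac{t-1}2 .
\]
Differentiating at $t=1$ and using $\mu^2\sim(t-1)/3$, we get
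\[
\frac{2V(z)}{\mu^2}\to6\Bigl\{z-\frac12-z(z-1)\log\frac z{z-1}\Bigr\},
\]
where the last term is zero for $z=0,1$. By summation by parts, the sum of these limits over $0\le z\le n$ is
\[
3(n^2-1)-6n(n+1)\log n+12\sum_{z=1}^nz\log z=\log n+12\log A-3+o(1).
\]
Here we used the defining relation of the Glaisher--Kinkelin constant,
\[
\sum_{z=1}^nz\log z=\Bigl(\frac{n^2}2+\frac n2+\frac1{12}\Bigr)\log n-\frac{n^2}4+\log A+o(1).
\]
Dominated convergence in the series for $\Theta_t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L6}]
Since $v$ is bounded, a cutoff argument reduces the claim to $f$ with compact support. Normalize so that $\int f^2=1$. Draw $\lambda$ with density $f^2$, and then draw $j$ from the Poisson law with mean $\lambda/\rho$. The variable $X$ has probabilities $w(z):=\int f^2P_z>0$, and $\sum_zw(z)V(z)=\int vf^2$.

Let $\sup_jF(j,\delta)<\infty$, and average \eqref{FV} over $j$. All sums converge absolutely by Lemma \ref{L4}(1). Minimizing over each $D(z)$, we get
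\begin{align*}
\sup_jF(j,\delta)-r_0
&\ge\int vf^2+\sum_{z\ge0}\Bigl[w(z)D(z)-(z+1)w(z+1)\log\Bigl\{1+\frac{D(z)}{z+1}\Bigr\}\Bigr]\\
&\ge\int vf^2-\sum_{z\ge0}(z+1)\,\ell\bigl(w(z+1),w(z)\bigr).
\end{align*}
By the convexity of the reciprocal,
\[
\ell(a,b)=(a-b)^2\int_0^1\frac{(1-s)\,\dd s}{(1-s)b+sa}\le(a-b)^2\Bigl(\frac1{3b}+\frac1{6a}\Bigr).
\]
Since $P_{z+1}'=P_z-P_{z+1}$ and $P_{z+1}(0)=0$, we have $w(z+1)-w(z)=2\int ff'P_{z+1}$. The Cauchy--Schwarz inequality and the identity $(z+1)P_{z+1}=\lambda P_z$ give
\begin{align*}
\frac{(z+1)\{w(z+1)-w(z)\}^2}{w(z)}&\le4\int\lambda f'^2P_{z+1},\\
\frac{(z+1)\{w(z+1)-w(z)\}^2}{w(z+1)}&\le4\int\lambda f'^2P_z .
\end{align*}
Summing over $z$, we obtain $\sum_z(z+1)\,\ell(w(z+1),w(z))\le2\int\lambda f'^2$, as required.
\end{proof}

\section*{References}
\begin{small}
\begin{description}
\item Aitchison, J. (1975). Goodness of prediction fit. \emph{Biometrika} 62, 547--554.
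\item Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.
\item Bondaschi, M. and Gastpar, M. (2026). Batch universal prediction via conditional additive smoothing. arXiv:2610.41859.
\item Braess, D., Forster, J., Sauer, T. and Simon, H. U. (2002). How to achieve minimax expected Kullback--Leibler distance from an unknown finite distribution. In \emph{Algorithmic Learning Theory}, 380--394. Springer.
\item Braess, D. and Sauer, T. (2004). Bernstein polynomials and learning theory. \emph{J. Approx. Theory} 128, 187--206.
\item Case, K. M. (1950). Singular potentials. \emph{Phys. Rev.} 80, 797--806.
\item Fogel, Y. and Feder, M. (2025). Leave-one-out learning with log-loss. arXiv:2511.12718.
\item Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 76--102.
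\item Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. \emph{Ann. Math. Statist.} 21, 182--197.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Johnstone, I. M. and MacGibbon, K. B. (1992). Minimax estimation of a constrained Poisson vector. \emph{Ann. Statist.} 20, 807--831.
\item Kaplan, D. B., Lee, J.-W., Son, D. T. and Stephanov, M. A. (2009). Conformality lost. \emph{Phys. Rev. D} 80, 125005.
\item Komaki, F. (2012). Asymptotically minimax Bayesian predictive densities for multinomial models. \emph{Electron. J. Stat.} 6, 934--957. arXiv:1112.0818.
\item Krichevskiy, R. E. (1998). Laplace's law of succession and universal encoding. \emph{IEEE Trans. Inform. Theory} 44, 296--303.
\item Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25, 552--568.
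\item Trybu{\l}a, S. (1958). Some problems of simultaneous minimax estimation. \emph{Ann. Math. Statist.} 29, 245--253.
\item Zabell, S. L. (1989). The rule of succession. \emph{Erkenntnis} 31, 283--321.
\end{description}
\end{small}

\end{document}
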